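# On/Off-Switching with State Constraints on Networks of Scalar Balance Laws: The Reduced Cost Is a Difference of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal choice of switching times on a finite network of scalar balance laws under pointwise state constraints. The fluxes are uniformly convex, the nonlinear sources vanish near the nodes, and in each phase the connected edges exchange flow in fixed proportions. We prove that tracking-type functionals observed away from the nodes, including the Moreau-Yosida penalty, are differences of convex functions of the switching times. No nondegeneracy of shocks or switchings is assumed. The reduced cost is thus Lipschitz, directionally differentiable everywhere and twice differentiable almost everywhere, although the state is in general only Hölder continuous in $L^1$, with optimal exponent $1/2$. Every local solution satisfies an asymptotic multiplier rule. Under a Lipschitz condition on the constraint violation and a constraint qualification, the Moreau-Yosida multipliers converge along subsequences to a Lagrange multiplier that is a measure. An example with one diverging junction shows that the Lipschitz condition cannot be dropped.

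## 1 Introduction

We are concerned with the switching time problem

$$\min_{\sigma\in\Sigma_{ad}} J(\sigma):=\int_\Omega\psi\big(y(\bar t,x;\sigma),y_d(x)\big)\,dx+R(\sigma)\quad\text{subject to}\quad y(\bar t,\cdot\,;\sigma)\le\bar y\ \text{ a.e. on }\Omega ,\tag{P}$$

where the state $y$ lives on a finite network. Each edge $e$ is an interval $[0,\ell_e]$ on which

$$y_t+f_e(y)_x=g_e(t,x,y),\qquad y(0,\cdot)=u_e .\tag{1.1}$$

As in [19, 20], the fluxes are convex and nonpositive. Material therefore moves to the left: $x=0$ is the *exit* of the edge and $x=\ell_e$ its *entrance*. Let $\hat y_e$ be the minimizer of $f_e$. For an end $i$ of the edge $e$ we denote the trace of $y$ by $y_i(t)$, the flow by $q_i=-f_e(y_i)$ and the capacity by $c_i=-f_e(\hat y_e)$. The demand of an exit and the supply of an entrance are, respectively,

$$\Delta_i(y)=-f_e(\min\{y,\hat y_e\}),\qquad \Delta_i(y)=-f_e(\max\{y,\hat y_e\}).$$

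The ends are partitioned into nodes. A *mode* of a node divides its ends into groups $\Gamma$, with weights $\alpha_i>0$ and a limiter $A=A_\Gamma\ge0$ for each group. While the mode is active, we require

$$q_i(t)=\alpha_i\min\Big\{A,\ \min_{j\in\Gamma}\frac{\Delta_j(y_j(t))}{\alpha_j}\Big\},\qquad i\in\Gamma .\tag{1.2}$$

Without loss of generality $A\le c_j/\alpha_j$ for all $j\in\Gamma$. A single end with $A=0$ is a red light, and a single end with $A>0$ is a metered inflow or outflow. One exit together with several entrances is a green light with given turning fractions and first-in-first-out blocking.

Each node $\nu$ runs through a prescribed finite list of modes and changes mode at the times $\sigma^\nu_1,\dots,\sigma^\nu_{n_\nu}$. The control is the vector of all these times,

$$\sigma\in\Sigma:=\{\sigma\in\mathbb R^n:\ 0<\sigma^\nu_1\le\dots\le\sigma^\nu_{n_\nu}\ \text{for all }\nu\}.$$

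Phases of length zero are allowed, and the switchings of different nodes may occur in any order.

**Assumption 1.** For every edge, $f_e\in C^2([0,1])$, $f_e''>0$ and $f_e(0)=f_e(1)=0$. The datum $u_e$ is measurable with values in $[0,1]$. The functions $g_e$ and $\partial_yg_e$ are Lipschitz on $[0,T]\times[0,\ell_e]\times[0,1]$, and $g_e(t,x,0)\ge0\ge g_e(t,x,1)$. Moreover, $g_e$ vanishes within a distance $\varepsilon_g>0$ of both ends.

**Assumption 2.** The set $\Omega$ is a finite union of disjoint compact intervals, each in the interior of an edge. Further, $\bar t\in(0,T]$, $\psi\in C^{1,1}_{\rm loc}(\mathbb R^2)$, $y_d\in BV(\Omega)$, $\bar y\in C^1(\Omega)$ and $R\in C^2(\mathbb R^n)$. The set $\Sigma_{ad}$ is a nonempty compact convex subset of the interior of $\Sigma$.

Both assumptions are in force throughout. A *solution* is a family $y_e\in C([0,T];L^1(0,\ell_e))$ of entropy solutions [15] of (1.1), with values in $[0,1]$, whose strong traces [18] satisfy (1.2) for almost all $t$. We write

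$$P(\sigma):=\frac12\int_\Omega\big(y(\bar t,x;\sigma)-\bar y(x)\big)_+^2\,dx$$

for the Moreau-Yosida penalty. Our main result is the following.

**Theorem 1.1.** *Let Assumptions 1 and 2 hold and let $\Sigma_0\subset\Sigma$ be compact and convex. On $\Sigma_0$, each of the functions $J$ and $P$ coincides with a difference of two convex functions on $\mathbb R^n$. The same is true of their integrals over $\bar t\in(0,T)$. Furthermore,*

$$\|y(\bar t,\cdot\,;\sigma)-y(\bar t,\cdot\,;\sigma')\|_{L^2(\Omega)}\le C|\sigma-\sigma'|^{1/2},\qquad\sigma,\sigma'\in\Sigma_0 .\tag{1.3}$$

From this we derive optimality conditions for (P) in Section 2 and the convergence of the Moreau-Yosida method in Section 3.

For one on/off switch on a line, Pfaff and Ulbrich [19] proved continuous differentiability of $J$, building on the shift-differentiability calculus of [22]. They assume sources that are affine in $y$, nondegenerate switchings, and finitely many nondegenerate shocks at time $\bar t$. Schmitt and Ulbrich [20] added state constraints; see also [21]. Their convergence theory for the Moreau-Yosida method requires nondegeneracy, with a fixed number of shocks, on the whole admissible set. Such hypotheses can fail at an optimum in a way that persists under perturbation, as Bressan and Nguyen [3] showed for control through a source term. Cardaliaguet and Souganidis [6] obtained optimality conditions for a junction on a line and for costs that are affine in the density or the flux. On networks, gradients have been computed for discretized models [11].

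The calculus of [19, 20] rests on Lipschitz dependence of the state in $L^1$. For junctions with three or more edges, the coupling (1.2) is not $L^1$-dissipative [5], and for another junction rule Lipschitz dependence on the initial data fails [8]. We show in Section 4 that Lipschitz dependence on a switching time fails at a single diverge, where no exponent larger than $1/2$ is possible even in $L^1$. We also show that the multiplier rule of [20] can fail there. So a different argument is needed.

We work with primitives of the state, as is customary for junctions and in traffic theory [6, 12, 14]; see [10] for their first-order sensitivity on the whole space. The proof has three ingredients.

1. A primitive in $x$ is determined only up to a function of $\sigma$. We show that it can be chosen semiconcave jointly in $(x,\sigma)$.
2. The second variation of $\int\varphi(y)\,dx$ is, up to simpler terms, an integral of the Hessian determinant of the primitive, which has a sign. This controls both the cost and the nonlinear source.
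3. At a node, cumulative flows enter with a negative sign only through their values at the switching times. These are finitely many functions of $\sigma$.

The third point uses the fixed proportions in (1.2), and priority merges are not covered. We do not derive an adjoint equation on the network, and our constants depend on the number of switchings.

### 1.1 Existence and uniqueness of the state

Well-posedness for conditions like (1.2) is known in related settings [5, 12, 14]. We include a proof because its formulas are needed later.

Fix $\delta>0$ with $8\delta\le\varepsilon_g$ and $8\delta\le\ell_e$ for all $e$. Put $\Lambda=\max_e\|f_e'\|_\infty$ and $\tau=\delta/\Lambda$. The substitution $x\to\ell_e-x$, $y\to1-y$, $f_e\to f_e(1-\cdot)$ turns an entrance into an exit and supply into demand. We may therefore treat every end as an exit at $x=0$, and we omit edge indices where possible. For $t\ge0$ let

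$$K(t,x):=\max_{0\le y\le1}\big(xy-tf(y)\big).$$

The maximizer $y$ is a nondecreasing Lipschitz function of $x/t$. It equals $\hat y$ at $x/t=0$, it is constant on each of the sets $\pm x/t\ge\Lambda$, and $\nabla K=(-f(y),y)$. Hence

$$\begin{gathered}0\le K_x\le1,\qquad0\le K_t\le c,\qquad K(t,x)\ge ct+\hat yx,\qquad K(t,0)=ct,\\ K(t,x)=x_+\ \text{ for }|x|\ge\Lambda t,\qquad|D^2K(t,x)|\le\frac{C}{t+|x|}.\end{gathered}\tag{1.4}$$

Let $t_0<t_1\le t_0+\tau$ and let $y$ be an entropy solution near the end $i$. Choose $v_i$ with $\partial_xv_i=y$ and $\partial_tv_i=-f(y)$ for $0<x<4\delta$. Put $v_i^0=v_i(t_0,\cdot)$ and $N_i=v_i(\cdot,0)$, so that $N_i'=q_i$. The Lax-Hopf formula states that, for $t_0\le t\le t_1$ and $0\le x\le3\delta$,

$$v_i(t,x)=\min\Big\{V_i(t,x),\ \min_{t_0\le r\le t}\big[N_i(r)+K(t-r,x)\big]\Big\},\tag{1.5}$$

$$V_i(t,x):=\min_{0\le z\le4\delta}\big[v_i^0(z)+K(t-t_0,x-z)\big].\tag{1.6}$$

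Here "$\le$" is Jensen's inequality, and equality is attained along a genuine backward characteristic [9]. For $x\ge\delta$ we have $V_i(t,x)\le v_i^0(0)+x\le N_i(r)+K(t-r,x)$, so that $v_i=V_i$ there.

**Lemma 1.1.** *Let a mode be active on $[s_k,s_{k+1}]\subset[t_0,t_1]$. Then (1.2) holds for a group $\Gamma$ almost everywhere in this interval if and only if, for all $i\in\Gamma$ and $r\in[s_k,s_{k+1}]$,*

$$N_i(r)=N_i(s_k)+\alpha_i\min\Big\{A(r-s_k),\ \min_{j\in\Gamma}\,\min_{s_k\le s\le r}\Big[\frac{V_j(s,0)-N_j(s_k)}{\alpha_j}+A(r-s)\Big]\Big\}.\tag{1.7}$$

*Proof.* By (1.5), $N_j\le V_j(\cdot,0)$. Along some sequence $x\downarrow0$, the quotients $(v_j(t,x)-N_j(t))/x$ converge to $y_j(t)$ for almost all $t$.

If $N_j(t)<V_j(t,0)$, the second term in (1.5) is the smaller one for small $x$. By (1.4) and $N_j'\le c_j$ it is at least $N_j(t)+\hat yx$. Thus $y_j(t)\ge\hat y$ and $\Delta_j=c_j$.

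If $N_j(t)=V_j(t,0)$ and $z$ is a minimizer in (1.6), then

$$v_j(t,x)-N_j(t)\le K(t-t_0,x-z)-K(t-t_0,-z)\le\hat yx+o(x).$$

Thus $y_j(t)\le\hat y$ and $\Delta_j=q_j$.

Since $q_j\le\Delta_j$ always holds, (1.2) is equivalent to $N_i=N_i(s_k)+\alpha_i\zeta$ for $i\in\Gamma$, where the Lipschitz function $\zeta$ satisfies

$$\zeta(s_k)=0,\qquad\zeta'\le A,\qquad\zeta\le\bar\zeta:=\min_{j\in\Gamma}\frac{V_j(\cdot,0)-N_j(s_k)}{\alpha_j},\qquad\zeta'=A\ \text{ a.e. on }\{\zeta<\bar\zeta\}.$$

The outer minimum in (1.7) has these properties. Conversely, the first three properties bound $\zeta(r)$ by that minimum. The fourth gives equality, by considering the last time $s\le r$ with $\zeta(s)=\bar\zeta(s)$, or $s_k$ if there is none. $\square$

**Theorem 1.2.** *For every $\sigma\in\Sigma$ there is exactly one solution.*

*Proof.* It suffices to treat one interval $[t_0,t_1]$. On $[2\delta,\ell-2\delta]$ a solution coincides with Kružkov's solution of the Cauchy problem, which depends only on the data in $[\delta,\ell-\delta]$ and takes values in $[0,1]$. Near the ends it is determined by (1.5)–(1.7). This proves uniqueness.

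For existence, define $N_i$ by (1.7), phase after phase, starting from $N_i(t_0)=v_i^0(0)$. Since $V_j$ is nondecreasing in $t$, we have $0\le N_i'\le c_i$ and $N_i\le V_i(\cdot,0)$. Hence (1.5) defines a function with initial values $v_i^0$, boundary values $N_i$ and $0\le\partial_xv_i\le1$. For $x>0$ and $t>t_0$ it is a minimum of solutions of $v_t+f(v_x)=0$ that are locally uniformly $C^{1,1}$. It is therefore a locally semiconcave solution, and $\partial_xv_i$ is an entropy solution [4]. For $\delta\le x\le3\delta$ it equals $V_i$, so it matches Kružkov's solution on $[2\delta,3\delta]$. Lemma 1.1 yields (1.2). $\square$

## 2 Optimality conditions

### 2.1 Structure of the solution on the network

Let $U\subset\Sigma$ be bounded and convex. A function on $U$ is called *DC* if it is the difference of two concave Lipschitz functions.

**Definition 1.** Let $I$ be an interval and $Y:I\times U\to[0,1]$. A *potential* of $Y$ is a Lipschitz function $v$ on $I\times U$ with $v_x(\cdot,\sigma)=Y(\cdot,\sigma)$ a.e. for every $\sigma$. We write

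- $Y\in\mathcal W(I)$ if some potential is concave in $\sigma$ for each fixed $x$;
- $Y\in\mathcal S(I)$ if, for some potential and some $C\ge0$, the function $v-Cx^2/2$ is concave on $I\times U$.

The *constants* of $Y\in\mathcal S(I)$ are $C$ and the Lipschitz constant $L$ of $v$ with respect to $\sigma$.

Clearly $\mathcal S\subset\mathcal W$. Any Lipschitz function of $\sigma$, for example $-C|\sigma|^2$, may be added to a potential. Both classes are invariant under the substitution of Section 1.1.

**Lemma 2.1.** *If $I_1\cap I_2\ne\emptyset$ and $Y\in\mathcal W(I_1)\cap\mathcal W(I_2)$, then $Y\in\mathcal W(I_1\cup I_2)$. The same holds for $\mathcal S$ if $I_1\cap I_2$ has interior points.*

*Proof.* Let $v_1,v_2$ be the two potentials and $x_0\in I_1\cap I_2$. The potentials $v_1+v_2(x_0,\cdot)$ and $v_2+v_1(x_0,\cdot)$ agree on the overlap and retain the required concavity. Concavity along a segment is a local property. $\square$

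The next lemma is the central estimate. It uses the classical fact that the Hessian determinant arises from an integration by parts.

**Lemma 2.2.** *Let $I=[a,b]$ and let $u$ be concave on $I\times U$, with $|u_x|\le\rho$ and with Lipschitz constant $L$ in $\sigma$. Let $\varphi=\varphi(x,p)$ and $\varphi_p$ be locally Lipschitz on $\mathbb R^2$, with*

$$|\varphi_p|,\ |\varphi_{pp}|\le M,\qquad|\varphi_x|\le M_0,\qquad|\varphi_{px}|\le\omega(x)\quad\text{a.e.,}$$

*where $\omega$ is continuous. Define*

$$\Phi(x,\sigma)=\int_a^x\varphi(z,u_x(z,\sigma))\,dz,$$

$$H(\sigma)=\frac M2\int_Iu_x^2\,dz+M(\rho+1)\big(u(a,\sigma)+u(b,\sigma)\big)+\int_I\omega u\,dz .$$

*Then:*

*(a) $H+\Phi(b,\cdot)$ and $H-\Phi(b,\cdot)$ are concave, and hence so is $H$;*

*(b) $\Phi+Mu+H-M_0x^2/2$ is concave on $I\times U$;*

*(c) $H$ and $\Phi(x,\cdot)$ have Lipschitz constant at most $L\big(6M(\rho+1)+\|\omega\|_{L^1(I)}\big)$.*

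*Proof.* First let $u$ and $\varphi$ be smooth. A prime denotes the derivative with respect to $\sigma$ in a fixed unit direction. Concavity gives

$$u''\le0,\qquad D:=u_{xx}u''-(u_x')^2\ge0,\qquad\int_I|u_{xx}|\,dz\le2\rho .$$

Differentiating and integrating by parts, we find

$$\Phi'=[\varphi_pu']_a^x-\int_a^x(\varphi_{pp}u_{xx}+\varphi_{px})u'\,dz,\tag{2.1}$$

$$\Phi''=[\varphi_pu'']_a^x-\int_a^x\varphi_{pp}D\,dz-\int_a^x\varphi_{px}u''\,dz .\tag{2.2}$$

Formula (2.1), applied to $\varphi$ and to $p^2/2$, gives (c). Formula (2.2) for $p^2/2$ gives

$$-H''\ge M\int_ID\,dz+M|u''(a)|+M|u''(b)|+\int_I\omega|u''|\,dz .$$

Comparing this with (2.2), we obtain

$$|\Phi''(b)|\le-H'',\qquad|\Phi''(x)-\varphi_pu''(x)|\le-H''\quad(x\in I).$$

The first inequality is (a). Moreover, $\Phi_{xx}=\varphi_pu_{xx}+\varphi_x$ and $\Phi_x'=\varphi_pu_x'$. In the plane spanned by the $x$-axis and the chosen direction, the Hessian of the function in (b) is therefore

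$$(M+\varphi_p)D^2u+\begin{pmatrix}\varphi_x-M_0&0\\0&\Phi''-\varphi_pu''+H''\end{pmatrix}\le0 .$$

In the general case, extend $u$ to $\mathbb R^{1+n}$ by

$$(x,\sigma)\mapsto\sup_{(z,\sigma')\in I\times U}\big[u(z,\sigma')-\rho|x-z|-L|\sigma-\sigma'|\big].$$

The extension is concave and obeys the same bounds. Mollify $u$, $\varphi$ and $\omega$. By concavity, the $x$-derivatives of the mollified $u$ converge a.e. in $x$ for every fixed $\sigma$. So the corresponding $\Phi$ and $H$ converge pointwise, and (a)–(c) pass to the limit. $\square$

We now propagate the two classes over one time step, first inside an edge and then at a node.

**Lemma 2.3.** *If $y(t_0)\in\mathcal S([\delta,\ell-\delta])$, then $y(t)\in\mathcal S([2\delta,\ell-2\delta])$ for $t_0\le t\le\min\{t_0+\tau,T\}$, with constants that do not depend on $t$.*

*Proof.* Extend $y(t_0)$ by $1$ to the left of $I_0=[\delta,\ell-\delta]$ and by $0$ to the right. The extended potential is

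$$\max_{z\in I_0}\big[v(z,\sigma)-(z-x)_+\big],$$

and the maximum is attained at the projection of $x$ onto $I_0$. This projection is 1-Lipschitz, so the midpoint inequality for $v$ shows that the extension lies in $\mathcal S(\mathbb R)$ with the same constants. By finite speed of propagation, it suffices to study the Cauchy problem with these data.

Extend $g$ by zero in $x$, and to all $y\in\mathbb R$ in such a way that $g,g_x,g_y,g_{yx},g_{yy}$ are bounded by some $M$. Let $h=(t-t_0)/k$ with $hM\le1$, and alternate the following two steps $k$ times.

*Transport step.* Replace $v$ by $\min_z[v(x-z,\sigma)+K(h,z)]$. This solves the equation without source over a time $h$. It preserves $C$, $L$ and the bounds $0\le v_x\le1$, because the new function is a minimum of translates.

*Source step.* Replace $Y=v_x$ by $Y+hg(s,x,Y)$, where $s$ is the current time. The values remain in $[0,1]$. Apply Lemma 2.2 on $[0,\ell]$ with

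$$u=v-Cx^2/2,\quad\varphi(x,p)=g(s,x,p+Cx),\quad\rho=1+C\ell,\quad M_0=\omega=M(1+C).$$

As the new potential we take $v^+=v+h\Phi+hH$, with $\Phi$ defined by the same integral for all $x\in\mathbb R$. Then

$$v^+-(C+hM_0)\frac{x^2}2=(1-hM)u+h\Big(\Phi+Mu+H-M_0\frac{x^2}2\Big)$$

is concave on $[0,\ell]\times U$ by (b). We have $\Phi=0$ for $x\le\delta$ and $\Phi=\Phi(\ell,\cdot)$ for $x\ge\ell-\delta$. By (a), the left-hand side is concave on these two regions as well, and hence on $\mathbb R\times U$. By (c), the new constants satisfy

$$1+C^+=(1+hM)(1+C),\qquad L^+\le\big(1+hM'(1+C)\big)L,$$

where $M'$ depends only on $M$ and $\ell$. Thus the constants stay bounded, uniformly in $k$ and $t$.

For each $\sigma$, this splitting converges in $L^1_{\rm loc}$ to the entropy solution as $k\to\infty$; compare [13]. Indeed, a source step increases the total variation by at most $hM(\mathrm{TV}+\ell)$, which gives compactness. It changes a smooth convex entropy $\eta(Y)$ by $h\eta'(Y)g+O(h^2)$, so every limit is Kružkov's solution.

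Finally, normalize the potentials to vanish at one point of $\mathbb R\times U$. By the Arzelà-Ascoli theorem, a subsequence converges to a potential of $y(t)$ with the same bounds. $\square$

**Lemma 2.4.** *Let $t_0<t_1\le t_0+\tau$. Suppose that, for all $\sigma\in U$, all switching times have distance at least $\eta>0$ from $t_0$ and from $t_1$. If $y(t_0)\in\mathcal W([0,4\delta])$ at all ends of a node, then $y(t_1)\in\mathcal W([0,3\delta])\cap\mathcal S([\delta,3\delta])$ at these ends.*

*Proof.* Choose potentials $v_j^0(z,\sigma)$ that are concave in $\sigma$. On $[\delta,3\delta]$ we have $v_i(t_1,\cdot)=V_i(t_1,\cdot)$. By (1.4) and (1.6), this is a potential as required for $\mathcal S$.

It remains to prove membership in $\mathcal W([0,3\delta])$. We may assume $\eta\le t_1-t_0$. Since $U$ is convex, the switching times of the node that lie in $(t_0,t_1)$ are fixed coordinates $s_1\le\dots\le s_m$ of $\sigma$. Put $s_0=t_0$ and $s_{m+1}=t_1$. For $0\le k\le m$ and $\lambda\in[0,1]$, consider the affine function

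$$s_{k,\lambda}(\sigma)=(1-\lambda)s_k+\lambda s_{k+1}.$$

Each $s_k$ is either constant or lies in $[t_0+\eta,t_1-\eta]$. Therefore

$$|\nabla s_{k,\lambda}|\le\min\Big\{1,\ \frac{s_{k,\lambda}-t_0}{\eta},\ \frac{t_1-s_{k,\lambda}}{\eta}\Big\}.$$

Together with (1.4) this gives, uniformly in $k$, $\lambda$ and $z$,

$$|D_\sigma^2K(s_{k,\lambda}-t_0,z)|+|D_\sigma^2K(t_1-s_{k,\lambda},z)|\le C/\eta .\tag{2.3}$$

We show by induction on $k$ that the functions $N_j^k(\sigma):=N_j(s_k(\sigma);\sigma)$ are DC. For $k=0$ we have $N_j^0=v_j^0(0,\cdot)$. Suppose the claim holds for $k$, and let $r=s_{k,\lambda'}$. By (1.6) and (1.7), $N_i(r;\sigma)$ is the minimum of $N_i^k+\alpha_iA(r-s_k)$ and of the functions

$$N_i^k-\frac{\alpha_i}{\alpha_j}N_j^k+\frac{\alpha_i}{\alpha_j}\Big[v_j^0(z,\sigma)+K(s_{k,\lambda}-t_0,-z)\Big]+\alpha_iA(r-s_{k,\lambda}),\tag{2.4}$$

where $j\in\Gamma$, $z\in[0,4\delta]$ and $\lambda\in[0,\lambda']$. This index set does not depend on $\sigma$.

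The first two terms in (2.4) range over finitely many DC functions. The remaining terms are concave, affine or subject to (2.3), and they are uniformly Lipschitz. Hence there is one concave Lipschitz function $F_k$ on $U$ whose addition makes all these functions concave. It follows that

$$\sigma\mapsto N_i(s_{k,\lambda'}(\sigma);\sigma)+F_k(\sigma)$$

is concave and Lipschitz, uniformly in $i$ and $\lambda'$. The choice $\lambda'=1$ shows that $N_i^{k+1}$ is DC, which completes the induction.

Now take $t=t_1$ in (1.5) and write $r=s_{k,\lambda'}$. By (2.3), after adding $\sum_kF_k-C|\sigma|^2$ with $C$ large, all functions under the minimum are concave in $\sigma$ and uniformly Lipschitz. So is their minimum. $\square$

**Theorem 2.1 (Structure of the solution).** *Let $\bar\sigma\in\Sigma$ and $t_*\in(0,T]$, and let $I$ be a compact interval in the interior of an edge. Then there is a convex neighborhood $U$ of $\bar\sigma$ in $\Sigma$ such that $y(t)\in\mathcal S(I)$ for all $t\in[t_*,T]$, with constants independent of $t$.*

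*Proof.* Decrease $\delta$ so that $I\subset[2\delta,\ell-2\delta]$. Choose times $0=t_0<t_1<\dots<t_p\le T$, none of which is a coordinate of $\bar\sigma$, with $t_1\le t_*$, with steps at most $\tau$ and with $T-t_p\le\tau$. Let $U$ be the intersection of $\Sigma$ with a small ball around $\bar\sigma$, so that Lemma 2.4 applies to every step. We claim that on every edge

$$y(t_j)\in\mathcal W([0,\ell])\cap\mathcal S([\delta,\ell-\delta]),\qquad1\le j\le p.\tag{2.5}$$

The initial datum does not depend on $\sigma$, so it belongs to $\mathcal W([0,\ell])$. On $[2\delta,\ell-2\delta]$, the state $y(t_1)$ does not depend on $\sigma$ either, and it satisfies Oleinik's estimate $y_x\le C$ [17, 22]. Hence it belongs to $\mathcal S([2\delta,\ell-2\delta])$. Lemmas 2.4 and 2.1 now give (2.5) for $j=1$.

The step from $j$ to $j+1$ is the same, with Lemma 2.3 in place of Oleinik's estimate. A last application of Lemma 2.3, starting from each $t_j$, covers all $t\in[t_1,T]$. $\square$

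### 2.2 Differentiability of the cost functional

*Proof of Theorem 1.1.* Let $I$ be one of the intervals of $\Omega$. Take $U$, the potential $v$ of $y(\bar t)$ and its constants $C,L$ from Theorem 2.1. After a cutoff we may assume that $\psi$ has compact support.

If $y_d$ is smooth, we apply Lemma 2.2 with

$$u=v-Cx^2/2,\qquad\varphi(x,p)=\psi(p+Cx,y_d(x)),\qquad\omega=M(C+|y_d'|),$$

where $M$ bounds the first and second derivatives of $\psi$. This gives

$$\int_I\psi(y,y_d)\,dx=\tfrac12\big(H+\Phi(b,\cdot)\big)-\tfrac12\big(H-\Phi(b,\cdot)\big).$$

Both terms are concave, and their Lipschitz constants depend on $y_d$ only through its total variation and its supremum norm.

By the Arzelà-Ascoli theorem, a pointwise limit of DC functions whose concave parts are uniformly Lipschitz is DC. Mollifying $y_d$ therefore shows that $J$ is DC on $U$ for every $y_d\in BV$. The penalty $P$ is the special case $\psi=\frac12(y-y_d)_+^2$, $y_d=\bar y$, $R=0$. The time integrals are limits of Riemann sums. Here we use that the constants are uniform in $t\ge t_*$, and that the state on $\Omega$ does not depend on $\sigma$ for small $t$.

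To pass from $U$ to $\Sigma_0$ we use a partition of unity. Cover $\Sigma_0$ by finitely many balls $B_l$ such that $J=\phi_l-\tilde\phi_l$ on $B_l\cap\Sigma$, with $\phi_l,\tilde\phi_l$ concave and Lipschitz on $\mathbb R^n$. Choose $0\le\chi_l\in C_c^\infty(B_l)$ with $\sum_l\chi_l=1$ on $\Sigma_0$. For large $C'$, the functions $\sum_l\chi_l\phi_l-C'|\sigma|^2$ and $\sum_l\chi_l\tilde\phi_l-C'|\sigma|^2$ are concave. Their difference equals $J$ on $\Sigma_0$.

Finally, let $\sigma,\sigma'\in U$ and $w=v(\cdot,\sigma)-v(\cdot,\sigma')$. The total variation of $w_x$ is bounded in terms of $C$ and $|I|$. Integration by parts gives

$$\int_Iw_x^2\,dx\le\|w\|_\infty\big(2+\mathrm{TV}(w_x)\big)\le C''|\sigma-\sigma'|.$$

This is (1.3) locally, and compactness gives it on $\Sigma_0$. $\square$

**Corollary 2.1.** *The functions $J$ and $P$ are locally Lipschitz on $\Sigma$ and have one-sided derivatives at every point in every feasible direction. In the interior of $\Sigma$ they are semismooth, and they have a second-order Taylor expansion at almost every point. If (P) has a feasible point, it has a global solution.*

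*Proof.* The first statements hold for convex functions, by [16] and Alexandrov's theorem [4], and they pass to differences. The feasible set $\{\sigma\in\Sigma_{ad}:P(\sigma)=0\}$ is compact. $\square$

The gradient involves the same averaged derivative of $\psi$ as in [19, 22]. With $y_\pm=y(\bar t,x\pm;\sigma)$ and $y_{d,\pm}=y_d(x\pm)$, let

$$\bar\psi_y(x)=\int_0^1\psi_y\big(\theta y_-+(1-\theta)y_+,\ \theta y_{d,-}+(1-\theta)y_{d,+}\big)\,d\theta .$$

**Corollary 2.2.** *For almost every $\sigma$, the sensitivity $\delta y(\sigma):=D_x\nabla_\sigma v(\cdot,\sigma)$ is a finite $\mathbb R^n$-valued measure on the interior $\Omega^\circ$ of $\Omega$, and*

$$\nabla J(\sigma)=\int_{\Omega^\circ}\bar\psi_y\,d(\delta y(\sigma))+\nabla R(\sigma).\tag{2.6}$$

*Proof.* Since $v$ is semiconcave, $y=v_x$ and $\nabla_\sigma v$ are BV functions of $(x,\sigma)$, and $D_\sigma y=D_x\nabla_\sigma v$. By the slicing theorems [1, Section 3.11], this measure equals $d\sigma\otimes\delta y(\sigma)$. By the same theorems, for almost every $\sigma$ the approximate limits of $(y,y_d)$ agree with the one-sided limits in $x$. Since $D_\sigma y_d=0$, the chain rule [1, Theorem 3.96] gives $D_\sigma\psi(y,y_d)=\bar\psi_yD_\sigma y$. Integration over $\Omega^\circ$ yields (2.6). $\square$

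**Remark 2.1.** The problem of [19, 20] is a special case. There are two edges with the same flux. The off-mode blocks both ends. The on-mode joins them with weights $1$ and $A=c$, and then (1.2) is the Rankine-Hugoniot condition together with the entropy condition. The two half-lines can be truncated by finite speed of propagation.

If $\bar t$ lies inside an on-phase, $\Omega$ may also contain the switch. To see this, choose the last grid time $t_p<\bar t$ in that phase, with $\bar t-t_p\le\tau$. By (2.5) and Lemma 2.1, $y(t_p)$ belongs to $\mathcal W$ across the switch. The Lax-Hopf formula on the line then places $y(\bar t)$ in $\mathcal S$ near the switch, and Lemma 2.1 joins the pieces.

### 2.3 Reformulation of the state constraints

We denote by $\partial$ the generalized gradient of Clarke [7] and by $N_{ad}(\sigma)$ the normal cone to $\Sigma_{ad}$. The set $\partial J(\sigma)$ is the convex hull of the limits of the vectors (2.6) at nearby points. Put

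$$G(x,\sigma)=y(\bar t,x-;\sigma)-\bar y(x),\qquad J_\gamma=J+\frac1\gamma P .$$

By Theorem 2.1,

$$y(\bar t,x-;\sigma)=\inf_{h>0\text{ small}}\Big[\frac{v(x,\sigma)-v(x-h,\sigma)}h+\frac{Ch}2\Big],$$

so $G$ is upper semicontinuous. For a feasible $\bar\sigma$, the *contact set* $\mathcal A=\{x\in\Omega:G(x,\bar\sigma)\ge0\}$ is therefore compact. For $\sigma$ close to $\bar\sigma$, the constraint can be violated only close to $\mathcal A$.

In [20], all shocks are frozen by a change of variables that makes the state continuously differentiable in $\sigma$. We use the same idea, but we need only Lipschitz continuity, and only for the violation $G_+$.

**Definition 2.** A feasible $\bar\sigma$ satisfies the *Lipschitz shift condition* (LS) if, for $\sigma$ near $\bar\sigma$, there are maps $X(\cdot,\sigma)$ with the following properties.

1. Each $X(\cdot,\sigma)$ is an increasing bijection of every interval of $\Omega$ onto itself, and $X(\cdot,\bar\sigma)=\mathrm{id}$.
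2. The map $\sigma\mapsto X(\cdot,\sigma)\in W^{1,\infty}(\Omega)$ is Lipschitz.
3. The function $\hat G(z,\sigma):=G_+(X(z,\sigma),\sigma)$ is Lipschitz in $\sigma$, uniformly in $z\in\Omega^\circ$.

**Remark 2.2.** Condition (LS) holds if each $x_j\in\mathcal A$ has one of the following two properties.

- The state is Lipschitz in $(x,\sigma)$ near $(x_j,\bar\sigma)$.
- $x_j\in\Omega^\circ$, and near $(x_j,\bar\sigma)$ there is a Lipschitz shock position $\xi_j(\sigma)$, with $\xi_j(\bar\sigma)=x_j$, such that the state is Lipschitz to its left and $G<0$ to its right.

Only finitely many contact points can lack the first property. One takes $X=z+\sum_j\chi_j(z)(\xi_j(\sigma)-x_j)$, summed over these points, with cutoffs $\chi_j$ equal to one near $x_j$. Nothing is required away from $\mathcal A$.

Under (LS), let $\mathcal Z$ be the set of all limits $(x,\kappa)$ of pairs $(z_k,\nabla_\sigma\hat G(z_k,\sigma_k))$ with $\sigma_k\to\bar\sigma$ and $\hat G(z_k,\sigma_k)>0$. It is a compact subset of $\mathcal A\times\mathbb R^n$. In the manner of Clarke's treatment of state constraints [7], we set

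$$\mathcal D(x)=\operatorname{conv}\{\kappa:(x,\kappa)\in\mathcal Z\}.$$

Robinson's constraint qualification takes the form

$$\text{there is }\tilde\sigma\in\Sigma_{ad}\text{ with }\ \kappa\cdot(\tilde\sigma-\bar\sigma)<0\ \text{ for all }(x,\kappa)\in\mathcal Z.\tag{CQ}$$

We call a nonnegative measure $\mu$ on $\Omega$ a *Lagrange multiplier* at $\bar\sigma$ if

$$\operatorname{supp}\mu\subset\mathcal A,\qquad0\in\partial J(\bar\sigma)+\int_\Omega\kappa(x)\,d\mu(x)+N_{ad}(\bar\sigma)\tag{2.7}$$

for some Borel function $\kappa$ with $\kappa(x)\in\mathcal D(x)$ for $\mu$-almost all $x$.

The next lemma adapts the boundedness argument of [20, Lemma 3.2].

**Lemma 2.5.** *Let $\bar\sigma$ be feasible and satisfy (LS) and (CQ). Let $\gamma_k>0$, $\Sigma_{ad}\ni\sigma_k\to\bar\sigma$ and $r_k\to0$, with*

$$r_k\in\partial J_{\gamma_k}(\sigma_k)+N_{ad}(\sigma_k).\tag{2.8}$$

*Then $\lambda_k=G_+(\cdot,\sigma_k)/\gamma_k$ is bounded in $L^1(\Omega)$, and each of its weak-$*$ accumulation points is a Lagrange multiplier at $\bar\sigma$.*

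*Proof.* We have $P=\frac12\int\hat G^2X_z\,dz$ and $\hat G\le C|\sigma-\bar\sigma|$. By the theorems of Rademacher and Fubini, for almost every $\sigma$ near $\bar\sigma$ the function $P$ is differentiable, and so is $\hat G(z,\cdot)$ for almost every $z$. At such points

$$\Big|\nabla P(\sigma)-\int_\Omega\hat G\,\nabla_\sigma\hat G\,X_z\,dz\Big|\le C\int_\Omega\hat G^2\,dz\le C'|\sigma-\bar\sigma|\int_\Omega\hat G\,X_z\,dz .\tag{2.9}$$

Write $r_k=a_k+b_k/\gamma_k+n_k$ with $a_k\in\partial J(\sigma_k)$, $b_k\in\partial P(\sigma_k)$ and $n_k\in N_{ad}(\sigma_k)$. The $a_k$ are bounded by Corollary 2.1. By [7, Theorem 2.5.1], $b_k$ lies within $\gamma_k/k$ of a convex combination $\sum_l\theta_{kl}\nabla P(\sigma_{kl})$ of gradients at points where (2.9) holds. By (1.3), we may choose these points such that

$$|\sigma_{kl}-\sigma_k|\le1/k,\qquad\|G_+(\cdot,\sigma_{kl})-G_+(\cdot,\sigma_k)\|_{L^1}\le\gamma_k/k .$$

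Define nonnegative measures $\pi_k$ on $\Omega\times\mathbb R^n$ by

$$\int\phi\,d\pi_k=\frac1{\gamma_k}\sum_l\theta_{kl}\int_\Omega\big[\phi(X,\nabla_\sigma\hat G)\,\hat G\,X_z\big](z,\sigma_{kl})\,dz .$$

The first marginal of $\pi_k$ differs from $\lambda_k\,dx$ by at most $1/k$ in norm. For large $k$, the support of $\pi_k$ lies in any given neighborhood of $\mathcal Z$. By (2.9),

$$r_k=a_k+\int\kappa\,d\pi_k+n_k+o(1)\,(1+\|\pi_k\|).\tag{2.10}$$

Multiply (2.10) by $\tilde\sigma-\sigma_k$. We have $n_k\cdot(\tilde\sigma-\sigma_k)\le0$. By (CQ) and compactness, $\kappa\cdot(\tilde\sigma-\sigma_k)\le-\varepsilon<0$ on the support of $\pi_k$ for large $k$. It follows that $\|\pi_k\|$, and hence $\|\lambda_k\|_{L^1}$, is bounded.

Let $\mu$ be a weak-$*$ accumulation point of $(\lambda_k)$. Along a subsequence, $\pi_k$ converges weakly-$*$ to a measure $\pi$ on $\mathcal Z$ with first marginal $\mu$. Disintegrate $\pi=\mu\otimes\pi_x$, and let $\kappa(x)\in\mathcal D(x)$ be the barycenter of $\pi_x$. Since $\partial J$ and $N_{ad}$ have closed graphs, (2.10) yields (2.7) in the limit. $\square$

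### 2.4 First order necessary optimality conditions

Part (a) of the next theorem is a sequential condition in the spirit of [2].

**Theorem 2.2.** *Let Assumptions 1 and 2 hold and let $\bar\sigma$ be a local solution of (P).*

*(a) There are $\gamma_k\to0$, $\Sigma_{ad}\ni\sigma_k\to\bar\sigma$ and $r_k\to0$ such that (2.8) holds and $P(\sigma_k)/\gamma_k\to0$.*

*(b) If in addition (LS) and (CQ) hold, there is a Lagrange multiplier at $\bar\sigma$.*

*Proof.* Let $B$ be a closed ball around $\bar\sigma$ on which $\bar\sigma$ is optimal. Take $\gamma_k=1/k$, and let $\sigma_k$ minimize $J_{\gamma_k}+|\cdot-\bar\sigma|^2$ over $\Sigma_{ad}\cap B$. Then

$$J(\sigma_k)+P(\sigma_k)/\gamma_k+|\sigma_k-\bar\sigma|^2\le J(\bar\sigma).$$

Every accumulation point $\sigma^*$ is thus feasible and satisfies $J(\sigma^*)+|\sigma^*-\bar\sigma|^2\le J(\bar\sigma)$. Hence $\sigma_k\to\bar\sigma$ and $P(\sigma_k)/\gamma_k\to0$.

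For large $k$, the point $\sigma_k$ is interior to $B$. Since $J_{\gamma_k}$ is locally Lipschitz, (2.8) holds with $r_k=-2(\sigma_k-\bar\sigma)$ by [7, Section 2.4]. This proves (a), and Lemma 2.5 gives (b). $\square$

Under the nondegeneracy condition of [20], one can take for $X$ the piecewise affine change of variables used there. Then $\partial J=\{\nabla J\}$, each nonempty $\mathcal D(x)$ is a single gradient, and (b) reduces to [20, Theorem 2.5].

## 3 Moreau-Yosida Regularization

We now turn to the penalized problems

$$\min_{\sigma\in\Sigma_{ad}}J_\gamma(\sigma),\qquad\gamma>0.\tag{$P_\gamma$}$$

By Theorem 1.1, each of them minimizes a difference of convex functions over a convex set. We call $\sigma$ *stationary* if $0\in\partial J_\gamma(\sigma)+N_{ad}(\sigma)$. Local solutions are stationary. They also satisfy $J_\gamma'(\sigma;\sigma'-\sigma)\ge0$ for all $\sigma'\in\Sigma_{ad}$.

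**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and suppose that (P) has a feasible point.*

*(a) Each $(P_\gamma)$ has a global solution. Every accumulation point of global solutions, as $\gamma\to0$, is a global solution of (P).*

*(b) Every strict local solution of (P) is a limit of local solutions of $(P_\gamma)$.*

*(c) Let $\gamma_k\to0$, and let stationary points $\sigma_k$ of $(P_{\gamma_k})$ converge to a feasible point $\bar\sigma$ that satisfies (LS) and (CQ). Then the functions $(y(\bar t,\cdot\,;\sigma_k)-\bar y)_+/\gamma_k$ are bounded in $L^1(\Omega)$, and each weak-$*$ accumulation point is a Lagrange multiplier at $\bar\sigma$.*

*Proof.* (a) Existence follows from continuity and compactness. A global solution $\sigma_\gamma$ satisfies $J(\sigma_\gamma)+P(\sigma_\gamma)/\gamma\le J(\sigma)$ for every feasible $\sigma$. Hence its accumulation points are feasible and optimal.

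(b) Apply (a) to $\Sigma_{ad}\cap B$, where $B$ is a closed ball around the given point on which it is the only solution. The minimizers converge to the center of $B$, so they are eventually local solutions of $(P_\gamma)$.

(c) This is Lemma 2.5 with $r_k=0$. $\square$

## 4 Two examples at a diverging junction

Let $f(y)=y^2-y$ and $g=0$ on all edges, so that $\hat y=1/2$ and $c=1/4$. An incoming edge $0$ is parametrized by $[0,2]$, and two outgoing edges $i=1,2$ by $[-\ell_i,0]$. At all times, the three ends at $x=0$ form one group with weights $1$ and $A=1/4$. This describes a two-lane road that splits evenly, with densities counted per lane. The entrance of edge $0$ is a group of its own with $A=1/4$. Each exit of an outgoing edge is a node of its own, with weight $1$. The observation set is $\Omega=[\frac12,\frac32]$ on edge $0$.

**Lemma 4.1.** *For $i=1,2$, let $B_i$ be a Lipschitz function on $[0,T]\times[-\ell_i,2]$ that is locally semiconcave in the interior and solves $B_t+f(B_x)=0$ a.e. Assume $\frac12\le\partial_xB_i\le1$ and $\min_iB_i(0,0)=0$. Put*

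$$N(t)=\min_iB_i(t,0),\qquad B_*(t,x)=\min_{0\le r\le t}\big[N(r)+K(t-r,x)\big]\quad(x\le0).$$

*Then the $x$-derivatives of*

$$v_0=\min\{B_1,B_2\},\qquad v_i=\min\{B_i,B_*\}\quad(i=1,2)$$

*are entropy solutions that satisfy (1.2) at the junction and at the entrance of edge $0$. Moreover, $B_*(0,\cdot)=0$, $B_*\ge0$, $\partial_xB_*\le\frac12$ and $B_*\ge N+x/2$.*

*Proof.* The properties of $B_*$ follow from (1.4) and $0\le N'\le\frac14$. As minima of locally semiconcave solutions, the three functions are again such solutions. All of them equal $N(t)$ at $x=0$, so the three flows at the junction equal $N'$.

At each time, some $i$ satisfies $B_i(t,0)=N(t)$. Then $B_i\le N+x/2\le B_*$ for $x\le0$. So edge $i$ has density at least $\frac12$, and its supply equals its flow. This gives (1.2) at the junction. Edge $0$ also has density at least $\frac12$, which gives (1.2) at its entrance. $\square$

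For $\theta\in[\frac12,1)$, $x\ge0$ and $t\in\mathbb R$, let

$$B^\theta(t,x)=\max_{\theta\le y\le1}\big(xy-tf(y)\big).$$

This solution equals $x$ for $t\le x$, and $B^\theta(t,0)=-f(\theta)t_+$. It describes a jam that is released at $t=0$ with outflow $-f(\theta)$.

**Theorem 4.1.** *For every $\beta>\frac12$ there are piecewise $C^1$ initial data on this network, with one switching time, such that*

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-\beta}\,\|y(\bar t,\cdot\,;1+\varepsilon)-y(\bar t,\cdot\,;1)\|_{L^1(\Omega)}=\infty .$$

*For $\beta=1$ the data can be chosen piecewise $C^\infty$.*

*Proof.* Let $\ell_1=1$, $\ell_2=4$ and $\bar t=T=7$. The exit of edge $1$ is closed until $\sigma=1+\varepsilon$ and has the limiter $\frac3{16}$ afterwards. The exit of edge $2$ always has the limiter $\frac3{16}$. Put $\varepsilon'=\frac3{16}\varepsilon\in[0,\frac1{16}]$ and $\bar B=\frac34x+\frac3{16}t$, and define

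$$B_1=-\tfrac9{16}+B^{3/4}(t-\sigma,x+1).$$

Then $B_1\ge\bar B-\varepsilon'$, with equality where $x+1\le(t-\sigma)/2$. In particular, equality holds on $\{7\}\times\Omega$.

Let $h\in C^2$ be supported in $\Omega$ and have small $C^2$ norm. Let $B_2$ be the classical solution with $B_2(7,\cdot)=\bar B(7,\cdot)+h$, obtained from the backward characteristics. It satisfies $|B_2-\bar B|\le\frac1{16}$, and it equals $\bar B$ outside the strip $\frac12\le x+\frac{7-t}2\le\frac32$. Lemma 4.1 applies, and the resulting initial data are piecewise $C^1$ and independent of $\sigma$.

We check the two exits. We have $B_2(t,-4)=-3+\frac3{16}t<0\le B_*$. For $t\le\sigma$ we have $B_1(t,-1)=-\frac9{16}<0$. For $t\ge\sigma$,

$$B_1(t,-1)\le\tfrac3{16}t-\tfrac34<\tfrac3{16}t-\tfrac9{16}\le N(t)-\tfrac12\le B_*(t,-1).$$

Thus $v_i=B_i$ near both exits, and (1.2) holds there.

On $\Omega$ we obtain $v_0(7,\cdot)=\bar B(7,\cdot)+\min\{h,-\varepsilon'\}$. The difference between this function and the one for $\varepsilon=0$ equals $-\varepsilon'$ where $h\ge0$, and it vanishes where $h\le-\varepsilon'$. Its total variation is the $L^1$ distance of the two states. Hence

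$$\|y(7,\cdot\,;1+\varepsilon)-y(7,\cdot\,;1)\|_{L^1(\Omega)}\ge\varepsilon'Z(\varepsilon'),$$

where $Z(\varepsilon')$ is the number of components of $\{h<0\}$ on which $h$ reaches $-\varepsilon'$.

A $C^\infty$ function $h$ with infinitely many such components settles the case $\beta=1$. For the other exponents, let $h$ be a small multiple of $(x-1)^{2j+3}\sin\big((x-1)^{-j}\big)$ near $x=1$, with $j\in\mathbb N$. Then $h\in C^2$ and $Z(\varepsilon')\ge c_0\,\varepsilon^{-j/(2j+3)}$ for some $c_0>0$. The exponent $1-j/(2j+3)$ tends to $\frac12$ as $j\to\infty$. $\square$

In particular, the control-to-state map need not be shift-differentiable on a network. The second example shows that (LS) cannot be omitted in Theorem 2.2(b).

**Theorem 4.2.** *On the same network there is a problem (P) with two switching times and piecewise constant initial data, whose unique solution $\bar\sigma$ lies in the interior of $\Sigma_{ad}$ and has the following properties.*

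*(a) $J$ is linear, and $y(\bar t,\cdot\,;\bar\sigma)$ is smooth on $\Omega$.*

*(b) The map $\sigma\mapsto y(\bar t,\cdot\,;\sigma)$ is differentiable at $\bar\sigma$ in the sense of distributions on $\Omega$, with a smooth derivative $\kappa(x)\in\mathbb R^2$.*

*(c) There is a direction $d$ with $\kappa\cdot d<0$ on $\Omega$, and $\bar\sigma+\varepsilon d$ is strictly feasible for small $\varepsilon>0$.*

*(d) No measure $\mu$ satisfies $\nabla J(\bar\sigma)+\int_\Omega\kappa\,d\mu=0$.*

*Proof.* Let $\ell_1=1$, $\ell_2=3$ and $\bar t=T=9$. The exit of edge $i$ is closed until $\sigma_i$ and has the limiter $\frac14$ afterwards. We apply Lemma 4.1 with

$$B_1=-\tfrac34+B^{1/2}(t-\sigma_1,x+1),\qquad B_2=-3+B^{1/2}(t-\sigma_2,x+3).$$

Initially all edges are jammed, except for the empty stretch $(-\frac14,0)$ of edge $1$. For $t<\sigma_i$ we have $B_i(t,-\ell_i)<0\le B_*$, so the outflow is zero. For $t>\sigma_i$ the trace at the exit is at most $\frac12$, so the outflow equals the demand. Thus (1.2) holds at both exits.

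Let $\Sigma_{ad}$ be a small square centered at $\bar\sigma=(5,1)$, and put

$$\psi=0,\qquad R(\sigma)=-\sigma_1,\qquad\bar y(x)=\tfrac12+\tfrac{x+3}{16}.$$

With $T_i=9-\sigma_i$, we have on $\{9\}\times\Omega$

$$B^{1/2}(T_i,x+\ell_i)=\frac{(T_i+x+\ell_i)^2}{4T_i},\qquad Y_i:=\partial_xB_i=\frac12+\frac{x+\ell_i}{2T_i}.$$

At $\bar\sigma$ this gives $B_1-B_2=(x-1)^2/32$, so that $y=Y_2=\bar y$ on $\Omega$. This proves (a).

For $\sigma\in\Sigma_{ad}$, the function $B_1-B_2$ is a convex quadratic polynomial in $x$. Its minimum is attained near $x=1$ and equals

$$\frac14-\frac{(s-2)^2}{4s},\qquad s:=\sigma_1-\sigma_2 .$$

This value vanishes at $s=4$ and has a negative derivative there. So $y=Y_2$ on $\Omega$ if $s\le4$. If $s>4$, then $y=Y_1$ on an interval near $x=1$ whose length is of order $\sqrt{s-4}$, and $y=Y_2$ elsewhere. At the right end of this interval, $Y_1-Y_2\ge c_0\sqrt{s-4}$ with some $c_0>0$.

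Let $\sigma$ be feasible. Near $x=\frac12$ we have $y=Y_2$, which forces $\sigma_2\le1$. Since $Y_2-\bar y\ge-C(1-\sigma_2)$, feasibility also forces $s-4\le C'(1-\sigma_2)^2$. Therefore

$$\sigma_1\le5-(1-\sigma_2)+C'(1-\sigma_2)^2 .$$

If the square is small enough, $\bar\sigma$ is thus the unique solution.

The function $v_0(9,\cdot)-B_2(9,\cdot)$ is $O(|\sigma-\bar\sigma|)$ on $\Omega$ and is supported in an interval of length $O(|\sigma-\bar\sigma|^{1/2})$. Hence (b) holds with

$$\kappa(x)=\nabla_\sigma Y_2(x,\bar\sigma)=\Big(0,\frac{x+3}{128}\Big).$$

For $d=(-2,-1)$ we have $\kappa\cdot d<0$. At $\bar\sigma+\varepsilon d$ we have $s<4$, so that $y=Y_2<\bar y$. This is (c). Finally, $\nabla J=(-1,0)$, while the first component of $\kappa$ vanishes. This is (d). $\square$

In this example the queue on edge $1$ just touches the junction. Opening its exit later by $\varepsilon$ makes the queue spill back, which violates the state constraint by an amount of order $\sqrt\varepsilon$. The derivative $\kappa$ does not detect this, so (LS) fails and only the asymptotic rule of Theorem 2.2(a) applies.
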